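# Distributed Random Approximate Projections with Inexact LMI Data: The Critical Step-Size Exponent, and the Rate for Nondegenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we study the distributed algorithm that Freundlich, Lee and Zavlanos proposed for active state estimation. It minimizes a linear cost under Linear Matrix Inequalities (LMIs) whose data are still being fused by a consensus filter. It is known to converge almost surely for nonsummable, square-summable step sizes. We leave the algorithm unchanged. We assume that all constraints are strictly feasible LMIs, that the network is balanced and connected infinitely often, and that the data errors have a nonincreasing bound which is summable when weighted by the step sizes. We prove almost sure convergence to a common optimal point for all nonsummable step sizes with a nonincreasing majorant in $\ell^{2+1/(2^d-1)}$, where $d$ is the singularity degree of the dual optimal set. This exponent is sharp for every $d$, and equals three under strict complementarity. Suppose further that the primal and dual solutions are unique and strictly complementary, that the network is uniformly connected, and that the data errors are $O(1/k^2)$. Then steps $a/k$ with $a$ large give the last iterate a mean squared error of $O(1/k^2)$, whereas the general bounds for random feasibility methods give $O(1/k)$.

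## I. Introduction

In this paper, we determine how slowly the step sizes of distributed random approximate projections may decay, and how fast the iterates converge on nondegenerate problems. Freundlich, Lee and Zavlanos [1] used this method to plan the motion of sensors that must estimate a set of hidden states to a prescribed accuracy. The planning problem has one LMI per state, and it is solved while an Information Consensus Filter (ICF) is still computing the data of these LMIs. The main theorem of [1] states that the sensors converge almost surely (a.s.) to a common optimal point if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. It assumes bounded intercommunication intervals and a genericity condition on the sensing model, and it gives no rate.

The feasibility step of the method goes back to Polyak [2] and Nedić [3]. Decentralized versions with exact data are due to Lee and Zavlanos [4] and, on unbalanced digraphs, to Xie et al. [5]. In [3]–[5], convergence of the iterates is proved for square-summable steps. Wang and Ren [6] study more general steps for the distributed subgradient method with exact projections and exact data. For the subgradient method on nonconvex semialgebraic functions, convergence of bounded iterates has recently been shown for steps of order $1/k$ [7], [8]. Optimization with data that are learned concurrently is treated, for other algorithms, in [9], [10].

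Rates for random feasibility methods are derived in [11]–[14]. They are of order $1/\sqrt k$ for convex costs. Under strong convexity, the bound on the mean squared distance to the solution is of order $1/k$, except in special cases where the gradient of the cost vanishes at the solution. Chakraborty and Nedić [14] obtain linear convergence to a prescribed tolerance, using steps at most proportional to that tolerance and several feasibility updates per iteration. These results allow more general costs and constraints than ours.

The source of both square summability and the $1/k$ bound is an error of order $\alpha_k^2$ that each iteration adds to the squared distance to a solution. Our analysis rests on the observation that most of this error lies in directions in which the cost grows linearly. We therefore use a Lyapunov function that is cubic in those directions and quadratic in the others. The splitting is the $\mathcal{UV}$-decomposition of [15], and related splittings are used for stochastic subgradient methods in [16]. Degenerate problems are handled by facial reduction [17], [18], with a chain of square roots taken from Sturm's proof of his error bound [19].

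**Contributions:** Let $\varepsilon_k$ be a nonincreasing bound on the data error. Under the assumptions of Section IV, we prove the following for the unchanged algorithm.

1. If the admissible set is also described by a strictly feasible LMI, the exponent two can be raised to $2+1/(2^d-1)$, where $d$ is the dual singularity degree. For $d\ge2$, the condition is imposed on a nonincreasing majorant of the steps. For every $d$, we construct a problem on which steps of the critical order fail.
2. If, moreover, the primal and dual solutions are unique and strictly complementary, intercommunication intervals are bounded and $\varepsilon_k=O(\alpha_k^2)$, the last iterate has error $O(\alpha_k)$ in every moment. This holds for $\alpha_k=ak^{-b}$, $0<b\le1$, with $a$ large if $b=1$. The order is exact when there are at least two LMIs and some accuracy threshold is not attained.
3. For convergence, the data errors need only satisfy $\sum\alpha_k\varepsilon_k<\infty$, and this cannot be weakened. In particular, no genericity condition is needed, and intercommunication intervals may be unbounded.

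To our knowledge, neither the critical exponent nor the rate was known before, even for a single agent with exact data.

Section II states the planning problem and Section III recalls the algorithm. Section IV contains the assumptions and theorems. Section V proves convergence and the rate, Section VI constructs the counterexamples, and Section VII concludes.

## II. Problem Formulation

We follow [1]. There are $n$ sensors $s\in\mathcal S$ at positions $\mathbf r_s$, and $m$ hidden states $i\in\mathcal I$. The data $\mathcal D$ consist of an estimate $\hat x_i$ and an information matrix $S_i$ for each state. A measurement taken from $\mathbf r$ adds the information $Q(\mathbf r,\hat x_i)\succeq0$.

The decision variable is $z=(\gamma,u)$, where $u$ stacks the controls and $\gamma_i$ is the information level guaranteed for state $i$. It lies in the admissible set $\mathcal X_0=\prod_i[0,\tau_i]\times\mathcal U$. Here $\tau_i>0$ are the accuracy thresholds, and $\mathcal U$ is compact, convex and contains the origin. Linearizing $Q$ in the controls gives the affine maps

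$$h_i(z)=\gamma_iI-S_i-\sum_{s}\Big[Q(\mathbf r_s,\hat x_i)+\sum_j\nabla_jQ(\mathbf r_s,\hat x_i)[u_s]_j\Big].\tag{1}$$

With $f(z)=\langle\mathbf c,z\rangle=-\sum_i\gamma_i$, the planning problem is

$$\min f(z)\quad\text{over}\quad\mathcal X=\{z\in\mathcal X_0:\ h_i(z)\preceq0\ \ \forall i\in\mathcal I\}.\tag{2}$$

Its optimal value is $f^*$ and its optimal set is $\mathcal X^*$. Norms are Euclidean or Frobenius, $\Pi$ denotes projection, and $M_+$ is the positive semidefinite part of $M$.

## III. Concurrent Estimation and Sensor Planning

### A. Distributed Information Filtering

For each state, every sensor stores an information matrix and an information vector. At iteration $k$, it averages them with those of its neighbors, using a weight matrix $W_k$. Its local data $\mathcal D_{s,k}$ are a function of these quantities that involves inverting the matrices and is smooth where they are positive definite. The true data $\mathcal D$ are the value of this function at the network average.

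We write $\hat h_{i,s,k}$ for the map (1) built from $\mathcal D_{s,k}$. The measurements are fixed during the iteration, so these maps are deterministic.

### B. Random Approximate Projections

**Algorithm 1** (from [1]). Given $z_{s,0}\in\mathcal X_0$ and deterministic steps $\alpha_k\ge0$, sensor $s$ does the following for $k=1,2,\dots$

1. Update the filter and form $\hat h_i=\hat h_{i,s,k}$, with linear part $\hat{\mathcal A}_i$.
2. Set $p_{s,k}=\sum_j[W_k]_{sj}z_{j,k-1}$ and $v_{s,k}=\Pi_{\mathcal X_0}(p_{s,k}-\alpha_k\mathbf c)$.
3. Draw $\omega=\omega_{s,k}\in\mathcal I$. If $\hat h_\omega(v_{s,k})\preceq0$, set $G$, $g$ and $\beta_{s,k}$ to zero. Otherwise set
$$G=\frac{\hat h_\omega(v_{s,k})_+}{\|\hat h_\omega(v_{s,k})_+\|},\qquad g=\hat{\mathcal A}_\omega^*G,\qquad\beta_{s,k}=\frac{\|\hat h_\omega(v_{s,k})_+\|}{\|g\|^2}.$$
4. Set $z_{s,k}=\Pi_{\mathcal X_0}(v_{s,k}-\beta_{s,k}g)$.

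When the constraint is violated, the $\gamma_\omega$-coordinate of $g$ is $\operatorname{tr}G\ge1$, so $\|g\|\ge1$.

## IV. Main Results

### A. Assumptions

**Assumption IV.1.** (a) $h_i(0)\prec0$ for all $i$. (b) The maps $\hat h_{i,s,k}$ depend on $\gamma$ as $h_i$ does. Their other coefficients are within $\varepsilon_k$ of those of $h_i$, where $\varepsilon_k$ is nonincreasing and tends to zero.

**Assumption IV.2.** There is $\pi>0$ such that $\Pr\{\omega_{s,k}=i\mid\mathcal F_{k-1}\}\ge\pi$ for all $i,s,k$, where $\mathcal F_k$ is the history up to iteration $k$.

**Assumption IV.3.** The matrices $W_k$ are deterministic and doubly stochastic. Their diagonal entries and their positive entries are at least $\eta>0$. The edges that occur infinitely often form a strongly connected graph.

Split time into consecutive *rounds*, each ending as soon as the union of its communication graphs is strongly connected. Let $N(k)$ be the number of rounds completed by iteration $k$.

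Assumption IV.1 follows from Assumption IV.3 whenever the filter is well defined and $Q$ and $\nabla_jQ$ are locally Hölder in $\hat x_i$. Indeed, the stored matrices remain in the convex hull of their positive definite values at $k=1$. Hence $S_i\succ0$, which gives (a). Lemma V.1 below gives (b), with

$$\varepsilon_k=O(\varrho_1^{N(k)})\quad\text{for some }\varrho_1<1.\tag{3}$$

**Assumption IV.4.** $\mathcal X_0=\{z:h_0(z)\preceq0\}$ for an affine, symmetric-matrix-valued map $h_0$ that is negative definite at some point.

This covers full-dimensional polytopes and the products of balls used in the simulations of [1].

### B. Singularity Degree

Let Assumptions IV.1 and IV.4 hold, and put

$$H(z)=\operatorname{diag}(h_0(z),\dots,h_m(z))=\mathcal Az+B.$$

We work in the space $\mathbb S$ of symmetric block-diagonal matrices whose blocks are those of $h_0$ and one for each $h_i$. A small positive multiple $z^\circ$ of the point in Assumption IV.4 satisfies $H(z^\circ)\prec0$. Hence there are *dual solutions*, that is, matrices $Z\succeq0$ in $\mathbb S$ with $f(\cdot)+\langle Z,H(\cdot)\rangle\equiv f^*$.

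Facial reduction [17]–[19] produces orthogonal projectors $I=P_0,P_1,\dots,P_d$ with strictly decreasing ranges, and matrices $Y_1,\dots,Y_d$ in $\operatorname{span}\{H(x):f(x)=f^*\}$, with two properties:

- $P_{j-1}Y_jP_{j-1}$ is positive semidefinite and has the same range as $P_{j-1}-P_j$;
- $P_d$ has the same range as some dual solution $Z^*$.

The least possible $d$ is the *singularity degree* of the dual optimal set. We fix a shortest chain and write $P=P_d$.

Suppose that $\mathcal Aw+\tau B\succeq0$ with $\tau\ge0$. Then $\mathcal A(\tau z^\circ-w)\preceq\tau H(z^\circ)$, and boundedness of $\mathcal X$ forces $\tau=0$ and $w=0$. It follows that $H$ vanishes nowhere, so $d\ge1$. It also follows that $Y_1$ is a positive multiple of $-H(x_1)$ for some $x_1\in\mathcal X^*$. Thus $d=1$ is exactly strict complementarity. Define

$$\nu_d=2+\frac1{2^d-1}.$$

### C. Main Theorems

**Theorem IV.5** (Convergence Under Noise). *Let Assumptions IV.1–IV.3 hold, and let $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k\varepsilon_k<\infty$. Suppose that one of the following holds:*

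*(a) $\sum_k\alpha_k^2<\infty$;*

*(b) Assumption IV.4 holds, $d=1$, and $\sum_k\alpha_k^3<\infty$;*

*(c) Assumption IV.4 holds and $\sum_k\bar\alpha_k^{\nu_d}<\infty$, where $\bar\alpha_k=\sup_{j\ge k}\alpha_j$.*

*Then there is a random point $z^*\in\mathcal X^*$ such that $z_{s,k}\to z^*$ for all $s$ a.s.*

In the setting of [1], rounds have bounded length, so $\varepsilon_k$ decays geometrically by (3). Case (a) therefore contains the theorem of [1]. For $\alpha_k=1/k$, it suffices by (3) that $N(k)/\log\log k\to\infty$. Case (c) admits steps of order $k^{-b}$ for $1/\nu_d<b\le1$, where $1/\nu_d=\frac13,\frac37,\frac7{15},\dots$

For the next theorem, let $\mathcal E_k=(\sum_s\|z_{s,k}-z^*\|^2)^{1/2}$.

**Theorem IV.6** (Rate of the Last Iterate). *Let Assumptions IV.1–IV.4 hold, with rounds of bounded length. Suppose that the solution $z^*=(\gamma^*,u^*)$ of (2) and the dual solution are unique, and that $d=1$.*

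*(a) There is $a_0$, depending only on problem (2) and $n$, with the following property. Let $\alpha_k=ak^{-b}$, where either $0<b<1$ and $a>0$, or $b=1$ and $a\ge a_0$. If $\varepsilon_k=O(\alpha_k^2)$, then $\|\mathcal E_k\|_{L^\mu}=O(\alpha_k)$ for every $1\le\mu<\infty$.*

*(b) If $m\ge2$ and $\gamma_i^*<\tau_i$ for some $i$, then for arbitrary step sizes*
$$\mathsf E\,\mathcal E_k+\mathsf E\,\mathcal E_{k-1}\ge\pi\min\{\alpha_k,\ \tau_i-\gamma_i^*\}.$$

The condition on $\varepsilon_k$ follows from (3) when the data come from the filter. With $b=1$ we obtain $\mathsf E\,\mathcal E_k^2=O(k^{-2})$. In the situation of (b), no nonsummable step sizes give $O(k^{-2-\epsilon})$ with $\epsilon>0$. A problem satisfying all the hypotheses is $m=2$, $\tau_i=3$, $\mathcal U=[-1,1]$ and $h_i=\gamma_iI-\left[\begin{smallmatrix}1&u\\u&2\end{smallmatrix}\right]$.

**Theorem IV.7** (Sharpness). *The following hold with $n=m=1$, a box $\mathcal X_0$ and a feasible initial point.*

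*(a) For every $d\ge1$, there are a problem of singularity degree $d$ satisfying Assumptions IV.1–IV.4 with $\varepsilon_k=0$, and step sizes $\alpha_k\asymp k^{-1/\nu_d}$, for which the iterates do not converge.*

*(b) Let $\alpha_k\to0$, let $\varepsilon_k$ be nonincreasing with limit zero, and let $\sum_k\alpha_k\varepsilon_k=\infty$. Then there are a problem and local maps satisfying Assumptions IV.1–IV.4 for which the iterates do not converge.*

Here $\asymp$ means equality up to positive constant factors. The steps in (a) are not monotone, and the local maps in (b) are chosen directly rather than produced by a filter.

## V. Convergence of Algorithm 1

The positive constants $C$, $C_*$, $c_j$, and those implied by $O(\cdot)$ in one-step estimates, depend only on problem (2) and $n$. Deterministic constants that may also depend on the step sizes, the errors, the sampling or a moment order are written $C'$. We consider only $k$ so large that $\alpha_k\le1$ and $\varepsilon_k$ is sufficiently small, and sums over $k$ start there. We drop the indices $s,k$ when discussing one update.

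### A. Preliminary Results

The lemmas below are proved in Appendices A and B. The first four use Assumptions IV.1–IV.3. For a family of vectors with mean $\bar x$, let $\operatorname{dev}(x)=(\sum_s\|x_s-\bar x\|^2)^{1/2}$. The first lemma is standard; see [20].

**Lemma V.1** (Consensus). *For every convex $\varphi$, $\sum_s\varphi(p_{s,k})\le\sum_s\varphi(z_{s,k-1})$. No $W_k$ increases $\operatorname{dev}$, and the product over a round multiplies it by at most $(1-\eta^2/n^3)^{1/2}$.*

Let $\zeta=\alpha+\beta$. The vectors $n_1=p-\alpha\mathbf c-v$ and $n_2=v-\beta g-z$ are normal to $\mathcal X_0$ at $v$ and $z$, respectively. Define the *slack* of the update by

$$\sigma(x)=\langle n_1,v-x\rangle+\langle n_2,z-x\rangle-\beta\langle G,h_\omega(x)\rangle.$$

It is affine in $x$ and nonnegative on $\mathcal X$.

**Lemma V.2** (Basic Iterate Relation). *We have $\|v-p\|+\|z-v\|\le C\zeta$ and, for all $x\in\mathcal X_0$,*

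$$z-p=-\alpha\mathbf c+\nabla\sigma+O(\varepsilon\zeta),\tag{4}$$

$$\|z-x\|^2\le\|p-x\|^2-2\alpha(f(p)-f(x))-2\sigma(x)+C(\alpha^2+\varepsilon\zeta).\tag{5}$$

The next lemma adapts the classical fact that a sequence which is Fejér monotone with respect to a ball has finite length [21].

**Lemma V.3** (Total Correction). *If $w_k\ge0$ is nonincreasing and $\sum_kw_k\alpha_k<\infty$, then $\sum_{k,s}w_k\zeta_{s,k}\le C'$ on every sample path.*

**Lemma V.4** (Feasibility Under Noise). *There are random variables $\xi_{s,k}\ge\alpha_k$ such that, with $\rho=\xi+\varepsilon$,*

$$\operatorname{dist}(p,\mathcal X)+\zeta\le C\rho.\tag{6}$$

*For every $1\le\mu<\infty$, there is $\vartheta\in(0,1)$ such that $\|\xi_{s,k}\|_{L^\mu}\le C'(\tilde\alpha_k+\tilde\varepsilon_k)$, where*

$$\tilde\alpha_k=\sum_{j=1}^k\vartheta^{k-j}\alpha_j,\qquad\tilde\varepsilon_k=\vartheta^k+\sum_{j=2}^k\vartheta^{k-j}(\varepsilon_{j-1}-\varepsilon_j).$$

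Note that $\tilde\varepsilon_k$ is summable. The remaining lemmas also use Assumption IV.4.

**Lemma V.5** (Multipliers). *Each update has a multiplier $Z\succeq0$ in $\mathbb S$ with $\beta\le\operatorname{tr}Z\le C\zeta$ and $\sigma(x)=-\langle Z,H(x)\rangle$. With $t=\operatorname{tr}((I-P)Z)$,*

$$z-p=-\alpha\mathbf c-\mathcal A^*Z+O(\varepsilon\zeta),\qquad\|Z-PZP\|\le C\sqrt{t\zeta},\tag{7}$$

$$\langle Z-PZP,H(z)\rangle\ge-C\zeta(\sqrt{t\zeta}+\varepsilon),\tag{8}$$

$$\|H(z)Z^{1/2}\|^2\le C\zeta\rho^2.\tag{9}$$

Let $\mathcal T=\{w:P(\mathcal Aw)P=0\}$ and $\mathcal N=\mathcal T^\perp=\mathcal A^*(P\mathbb SP)$. Subscripts denote components in these subspaces. We have $\mathbf c=-\mathcal A^*Z^*\in\mathcal N$. Complementarity gives $H(x)P=0$ for $x\in\mathcal X^*$. Hence, with $y=z-x$, the number $r=r(z)=\|y_{\mathcal N}\|$ does not depend on $x\in\mathcal X^*$, and $|f(z)-f^*|\le\|\mathbf c\|r$.

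Let $e$ be the unit vector in the direction of $(z^\circ-x)_{\mathcal N}$, which is nonzero because $PH(z^\circ)P\ne0$. For $\delta\in(0,1]$, define

$$V_\delta(z;x)=\|y_{\mathcal T}\|^2+\max_{0\le\lambda\le1}\big\{\lambda r^2-\kappa\delta\lambda^2\langle e,y\rangle-\delta^2\lambda^3\big\}.\tag{10}$$

The maximum is of order $\min\{r^2,r^3/\delta\}$. The term containing $e$ produces a decrease proportional to the length of the feasibility step.

**Lemma V.6** (Lyapunov Relation). *For a small constant $\kappa>0$, the following hold for all $x\in\mathcal X^*$ and $\delta\in(0,1]$. On $\mathcal X_0$, the function $V_\delta$ is convex in $z$, is uniformly Lipschitz in $\delta$, and satisfies*

$$\|y_{\mathcal T}\|^2+c_0r^3\le V_\delta(z;x)\le2\|y\|^2.\tag{11}$$

*Every update satisfies*

$$\|z-x\|^2\le\|p-x\|^2-2\sigma(x)-2c_1\alpha r+C(\alpha\rho+\varepsilon\zeta),\tag{12}$$

$$\begin{aligned}V_\delta(z;x)\le{}&V_\delta(p;x)-2\sigma(x)-c_2(\alpha+\delta\zeta)r^2\\&+C_*\delta t+C\big(\varepsilon\zeta+\min\{\xi^2,\xi^3/\delta\}\big).\end{aligned}\tag{13}$$

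Fix $x^\sharp$ in the relative interior of $\mathcal X^*$, and let $\Sigma_K=\sum_{k\le K}\sum_s\sigma_{s,k}(x^\sharp)$.

**Lemma V.7** (Facial Reduction Along the Iterates). *If $d=1$, then $t\le C\sigma(x^\sharp)$. In general, let $\Omega_k\in(0,1]$ be nonincreasing with $\sum_k(\Omega_k+\varepsilon_k)\alpha_k<\infty$. Then, for all $K$,*

$$\sum_{k\le K}\sum_s\Omega_k^{1-2^{1-d}}t_{s,k}\le C'(1+\Sigma_K).$$

### B. Proof of Theorem IV.5

Lemma V.3 gives $\sum_{k,s}\varepsilon_k\zeta_{s,k}<\infty$. We first establish three results, which hold a.s.

*Result 1:* $\Sigma_\infty<\infty$.

*Result 2:* Along a subsequence, $\operatorname{dist}(z_{s,k},\mathcal X^*)\to0$ for all $s$.

*Result 3:* If all $z_{s,k}$ tend to the same $x\in\mathcal X^*$ along a subsequence, then they do so along the whole sequence.

Consider cases (b) and (c), and apply Lemma V.4 with $\mu=3$. In case (b), let $\delta_k=\delta_0$. In case (c), let

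$$A_k=\sum_{i\ge0}\vartheta^i\bar\alpha_{\max\{k-i,1\}},\qquad\delta_k=\delta_0(A_k/A_1)^{3-\nu_d}.$$

The sequence $A_k$ is positive and nonincreasing, dominates $\tilde\alpha_k\ge\alpha_k$, and belongs to $\ell^{\nu_d}$ by Minkowski's inequality. Thus Lemma V.7 applies with $\Omega_k=(A_k/A_1)^{\nu_d-1}$. Moreover, $(\nu_d-1)(1-2^{1-d})=3-\nu_d$. In both cases, for small $\delta_0\in(0,1]$, we obtain

$$C_*\sum_{k\le K}\sum_s\delta_kt_{s,k}\le1+\Sigma_K,\qquad\sum_k\tilde\alpha_k^3/\delta_k<\infty.\tag{14}$$

By Lemma V.4,

$$\mathsf E\min\{\xi_{s,k}^2,\xi_{s,k}^3/\delta_k\}\le\min\{\|\xi_{s,k}\|_{L^3}^2,\|\xi_{s,k}\|_{L^3}^3/\delta_k\}\le C'(\tilde\alpha_k^3/\delta_k+\tilde\varepsilon_k^2).$$

The last term of (13) is therefore a.s. summable, and $\xi_{s,k}\to0$ a.s.

Let $\Phi_k(x)=\sum_sV_{\delta_k}(z_{s,k};x)$. Sum (13) over $s$, and use Lemma V.1 and the Lipschitz dependence on the monotone sequence $\delta_k$. For all $x\in\mathcal X^*$, this gives

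$$\Phi_k(x)\le\Phi_{k-1}(x)-\sum_s\big(2\sigma_{s,k}(x)+c_2\alpha_kr_{s,k}^2-C_*\delta_kt_{s,k}\big)+R_k,\tag{15}$$

where $R_k\ge0$ is a.s. summable and does not depend on $x$.

Take $x=x^\sharp$, sum over $k$ and use (14). We obtain Result 1, together with $\sum_{k,s}\alpha_kr_{s,k}^2<\infty$ and $\sum_{k,s}\delta_kt_{s,k}<\infty$. Since $\sum\alpha_k=\infty$, we have $f(z_{s,k})\to f^*$ for all $s$ along a common subsequence. Also $\operatorname{dist}(z_{s,k},\mathcal X)\to0$ by (6), so Result 2 follows by compactness. Finally, (15) now shows that $\Phi_k(x)$ converges for every $x\in\mathcal X^*$. With (11), this gives Result 3.

In case (a), Lemma V.4 with $\mu=2$ gives $\sum_{k,s}\xi_{s,k}^2<\infty$ a.s. By (5) and (6), for $x\in\mathcal X^*$,

$$\|z-x\|^2\le\|p-x\|^2-2\sigma(x)-2\alpha\big(f(\Pi_{\mathcal X}p)-f^*\big)+C(\xi^2+\varepsilon\zeta).$$

The three results follow in the same way, with $\Phi_k(x)=\sum_s\|z_{s,k}-x\|^2$.

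It remains to prove agreement. Let $\mathcal L=\operatorname{span}(\mathcal X^*-\mathcal X^*)$. The affine function $\sigma$ is nonnegative on a fixed ball about $x^\sharp$ in $x^\sharp+\mathcal L$, so $\|(\nabla\sigma)_{\mathcal L}\|\le C\sigma(x^\sharp)$. Since $\mathbf c\perp\mathcal L$, relation (4) and Result 1 give

$$\sum_{k,s}\|(z_{s,k}-p_{s,k})_{\mathcal L}\|<\infty\quad\text{a.s.}$$

The $\mathcal L$-components thus follow a consensus iteration with summable perturbations, and their mean converges. By Lemma V.1, the upper limit of their deviation is at most any tail of the series above, so it is zero. Hence they have a common limit.

A point of $\mathcal X^*$ is determined by its $\mathcal L$-component. Along the subsequence of Result 2, all sensors therefore tend to one point $z^*\in\mathcal X^*$. Result 3 completes the proof. ∎

### C. Proof of Theorem IV.6

We begin with (a). Let $\bar z$ be the mean of the $z_{s,k}$, and put

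$$\bar y=\bar z-z^*,\qquad\hat\zeta=\sum_s\zeta_s,\qquad\hat\rho=\sum_s\rho_s+\operatorname{dev}(z_{\cdot,k}).$$

Since rounds have bounded length, Lemma V.1 bounds $\operatorname{dev}(z_{\cdot,k})$ by a geometrically decaying term plus a geometric convolution of $C\hat\zeta_j$. Lemma V.4 then gives

$$\|\hat\rho_k\|_{L^\mu}=O(\alpha_k)\quad\text{for all }\mu<\infty.\tag{16}$$

Also $\varepsilon\hat\zeta\le C'\hat\rho^3$. Fix $\delta$ so small that $C_*\delta t\le\sigma(z^*)$, and let $\Phi_k=\sum_sV_\delta(z_{s,k};z^*)$. Lemmas V.1, V.6 and V.7 give

$$\Phi_k\le\Phi_{k-1}-c_3\sum_s(t_s+\zeta_sr_s^2)+C'\hat\rho^3.\tag{17}$$

We add a cubic correction to $\Phi_k$ that converts this decrease into a contraction.

*Construction of the correction.* Suppose that $(\mathcal Aw)P=0$. Then $\langle\mathbf c,w\rangle=0$. Since $H(z^*)$ is negative definite on $\ker P$, the point $z^*+\lambda w$ is optimal for small $\lambda$, so $w=0$. Because $Z^*$ is positive definite on the range of $P$, there is therefore $\kappa_1>0$ such that

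$$M(y)=P(\mathcal Ay)^2P-\kappa_1\|y\|^2P\quad\text{satisfies}\quad\langle Z^*,M(y)\rangle\ge\kappa_1\|y\|^2.$$

Next, suppose that $Y\in P\mathbb SP$ and $\mathcal A^*Y=0$. Then $\langle Y,H(\cdot)\rangle\equiv\langle Y,H(z^*)\rangle=0$, so $Z^*+\lambda Y$ is a dual solution for small $\lambda$, and $Y=0$. Let $\Lambda$ be the inverse of $\mathcal A^*:P\mathbb SP\to\mathcal N$, extended by zero on $\mathcal T$. Define

$$J(y)=-\langle\Lambda y,M(y)\rangle.$$

*Increment of the correction.* By (7),

$$-\Lambda(z_s-p_s)=PZ_sP-\alpha Z^*+O(\sqrt{t_s\zeta_s}+\varepsilon\zeta_s).$$

We have $(\mathcal A\bar y)P=H(\bar z)P$ and $\|(I-P)Z_s^{1/2}\|^2=t_s$. Hence (9) gives

$$\langle PZ_sP,(\mathcal A\bar y)^2\rangle=\|H(\bar z)PZ_s^{1/2}\|^2\le C(t_s+\hat\rho^3).$$

Using $\operatorname{tr}PZ_sP\ge\beta_s-t_s$ and Young's inequality, we obtain

$$-\langle\Lambda(z_s-p_s),M(\bar y)\rangle\le-\tfrac12\kappa_1\zeta_s\|\bar y\|^2+Ct_s+C'\hat\rho^3.\tag{18}$$

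The increment $J(\bar y_k)-J(\bar y_{k-1})$ is the mean over $s$ of the left side of (18), minus $\langle\Lambda\bar y_{k-1},M(\bar y_k)-M(\bar y_{k-1})\rangle$. The absolute value of this last term is at most

$$C\hat\zeta\,(r(\bar z)+\hat\zeta)(\|\bar y\|+\hat\zeta)\le\frac{\kappa_1}{4n}\hat\zeta\|\bar y\|^2+C\sum_s\zeta_sr_s^2+C\hat\rho^3,$$

where we used $r(\bar z)\le r_s+\hat\rho$ for every $s$. Since $\hat\zeta\ge n\alpha_k$,

$$J(\bar y_k)\le J(\bar y_{k-1})-\tfrac14\kappa_1\alpha_k\|\bar y_k\|^2+C\sum_s(t_s+\zeta_sr_s^2)+C'\hat\rho^3.\tag{19}$$

*The components in $\mathcal T$.* By (11) and convexity, $|J(\bar y_k)|\le Cr(\bar z)\|\bar y_k\|^2\le C\Phi_k$. For a small constant $\kappa_2>0$, the quantity $\Psi_k=\Phi_k+\kappa_2J(\bar y_k)$ therefore satisfies

$$\tfrac12\Phi_k\le\Psi_k\le2\Phi_k\le C(\|\bar y_k\|^2+\hat\rho_k^2).$$

Decrease $\kappa_2$ so that the sum in (19) is absorbed by the one in (17). Using $\alpha_k\le\hat\rho_k$, we get

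$$(1+c_4\alpha_k)\Psi_k\le\Psi_{k-1}+C'\hat\rho_k^3.$$

Put $a_0=5/c_4$. For the stated step sizes, $\alpha_{k-1}^2\le(1+c_4\alpha_k/2)\alpha_k^2$ when $k$ is large. Minkowski's inequality, (16) and induction give $\|\Psi_k\|_{L^\mu}=O(\alpha_k^2)$. By (11), $(z_{s,k}-z^*)_{\mathcal T}$ is $O(\alpha_k)$ in every $L^\mu$.

*The full error.* Sum (12) over $s$ and use $\sum_sr_s\ge\mathcal E_k-\sum_s\|(z_s-z^*)_{\mathcal T}\|$. This gives

$$\mathcal E_k^2+2c_1\alpha_k\mathcal E_k\le\mathcal E_{k-1}^2+c_1\alpha_k\Theta_k,$$

where $\Theta_k\ge c_1\alpha_k$ is $O(\alpha_k)$ in every $L^\mu$. If $\mathcal E_k\ge\Theta_k$, then

$$(\mathcal E_k+c_1\alpha_k/3)^2\le\mathcal E_k^2+c_1\alpha_k\mathcal E_k\le\mathcal E_{k-1}^2.$$

Hence $\mathcal E_k\le\max\{\Theta_k,\mathcal E_{k-1}-c_1\alpha_k/3\}$.

Choose $\kappa_3\in(0,1)$ so that, for large $k$, the sum $\sum_{\kappa_3k<j\le k}c_1\alpha_j/3$ exceeds the uniform bound on the errors $\mathcal E_j$. Iterating the last inequality gives

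$$\mathcal E_k\le\max_{\kappa_3k<j\le k}\big(\Theta_j-c_1(k-j)\alpha_k/3\big)_+.$$

In this range $\alpha_j=O(\alpha_k)$. Since $(x-y)_+^\mu\le x^{\mu+2}/y^2$ for $x,y>0$, we conclude that

$$\mathsf E\,\mathcal E_k^\mu\le O(\alpha_k^\mu)\Big(1+\sum_{l\ge1}l^{-2}\Big).$$

This proves (a).

For (b), fix $s$. With probability at least $\pi$ we have $\omega_{s,k}\ne i$. The feasibility step then leaves $\gamma_i$ unchanged, so $\gamma_i(z)=\min\{\gamma_i(p)+\alpha_k,\tau_i\}$. Thus either $\mathcal E_k\ge\tau_i-\gamma_i^*$, or $\mathcal E_k+\mathcal E_{k-1}\ge\|z-p\|\ge\alpha_k$. ∎

## VI. Examples

In this section, we prove Theorem IV.7. Since $n=m=1$, the algorithm is deterministic. Step sizes or data chosen in response to the iterates therefore define fixed sequences.

### A. Failure at the Critical Exponent

*The problem.* Write $\theta=2^d$, $\nu=\nu_d$ and $\gamma=1+\tilde\gamma\in[0,2]$. The controls are $u_0$, $w$ and $x_{i,j}$, for $i=1,2$ and $1\le j<d$, each in $[-\frac12,\frac12]$. Define $\chi>0$ by $(7\chi^2/10)^{(\nu-1)/2}=2$, and set

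$$(l_1,l_2)=(2,-1),\quad(\chi_1,\chi_2)=(\chi,1),\quad x_{i,0}=\chi_iu_0,\quad x_{1,d}=1+w,\quad x_{2,d}=1-w.$$

Let $F_i$ be the symmetric matrix, indexed by $0,\dots,d$, whose only nonzero entries are

$$[F_i]_{00}=l_iu_0,\qquad[F_i]_{0j}=[F_i]_{j0}=x_{i,j-1},\qquad[F_i]_{jj}=x_{i,j}\quad(1\le j\le d).$$

The constraint is $h_1=\tilde\gamma I-\operatorname{diag}(F_1,F_2)\preceq0$. It satisfies $h_1(0)\prec0$. It has the form (1), because $S_1$ and the first derivatives of $Q$ at one point can be prescribed.

The $(0,0)$ entries force $\tilde\gamma\le0$, and $\mathcal X^*$ is the segment on which $\tilde\gamma$ and all controls other than $w$ vanish. Weights $\frac13$ and $\frac23$ on these two entries form a dual solution.

Take $Y_1=-H$ at the midpoint of $\mathcal X^*$. It removes the box constraints and the index $d$. For $2\le j\le d$, let $Y_j$ be $-\mathcal A$ applied to the direction $x_{1,d-j+1}=x_{2,d-j+1}=1$. It removes the index $d-j+1$. The singularity degree is therefore at most $d$. By Theorem IV.5(c), the nonconvergence proved below excludes a smaller degree.

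*One iteration.* Let $a$ be small, and suppose that

$$\tilde\gamma,u_0=O(a),\qquad x_{i,j}\asymp a^{(\theta-2^j)/(\theta-1)}\quad(1\le j\le d).\tag{20}$$

Then $a=o(x_{i,j})$ and $x_{i,j-1}^2/x_{i,j}=O(a^{\nu-1})$ for $1\le j\le d$. By interlacing, all eigenvalues of $F_i$ except the smallest, $\lambda_i$, exceed $\tilde\gamma$. Since $\lambda_i\le l_iu_0$, the eigenvalue equations give

$$\lambda_i=l_iu_0-\sum_j\frac{x_{i,j-1}^2}{x_{i,j}-\lambda_i}=l_iu_0+O(a^{\nu-1}).$$

The eigenvector is $\phi_i=(1,-q_{i,1},\dots,-q_{i,d})$, where $q_{i,j}=(1+o(1))x_{i,j-1}/x_{i,j}=O(a^{\nu-2})$.

Hence $\beta G=\operatorname{diag}(b_1\phi_1\phi_1^\top,b_2\phi_2\phi_2^\top)$ with $b_i\ge0$. Writing $\psi_i=(\tilde\gamma-l_iu_0)_+$, step 3 of the algorithm gives

$$b_i=\psi_i\,\frac{\psi_1^2+\psi_2^2}{(\psi_1+\psi_2)^2+(2\psi_1-\psi_2)^2}+O(a^{\nu-1})$$

whenever $\psi_1+\psi_2\asymp a$. The feasibility step changes $(\tilde\gamma,u_0)$ by $(-b_1-b_2,\ 2b_1-b_2)+O(a^{\nu-1})$. It changes the other variables by

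$$\Delta x_{i,j}=b_i(q_{i,j}^2-2q_{i,j+1}),\qquad\Delta w=b_1q_{1,d}^2-b_2q_{2,d}^2.\tag{21}$$

*The step sizes.* We use three kinds of iteration. The step $\alpha_k$ is chosen so that, after the cost step, $\tilde\gamma$ equals exactly $5a$ in kind I, $10a$ in kind II, and $u_0$ in kind III. The formulas above give the following values, in units of $a$ and up to $o(1)$.

| Kind | $(\tilde\gamma,u_0)$ at $p$ | At $v$ | $(b_1,b_2)$ | At $z$ |
|---|---|---|---|---|
| I | $(0,0)$ | $(5,0)$ | $(2,2)$ | $(1,2)$ |
| II | $(1,2)$ | $(10,2)$ | $(10/3,20/3)$ | $(0,2)$ |
| III | $(0,2)$ or $(1,2)$ | $(2,2)$ | $(0,2)$ | $(0,0)$ |

Kind III resets $\tilde\gamma$ and $u_0$ to $O(a^{\nu-1})$, with a constant independent of the earlier $o(1)$ errors. These errors therefore do not accumulate.

A *plus period* consists of I, II, III, and a *minus period* of I, II, III, I, III. Period $\ell$ uses the scale $a=a_\ell=(\ell+\ell_0)^{-1/\nu}$, with $\ell_0$ large. Whatever the order of the periods, $\alpha_k\asymp k^{-1/\nu}$.

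Using the table, let $aB_i$ be the sum of $b_i$ over a period, and let $a^2m_i$ be the $b_i$-weighted mean of $u_0^2$ at $v$. Then $B_2=2B_1$ for both types, and

$$(m_1,m_2)=\big(\tfrac52,\tfrac{13}4\big)\ \text{ (plus)},\qquad(m_1,m_2)=\big(\tfrac{20}{11},\tfrac{32}{11}\big)\ \text{ (minus)}.$$

*Tracking an equilibrium.* Given $a$, $w$ and the type of period, define a positive profile by

$$X_{i,0}=\chi_i\sqrt{m_i}\,a,\qquad X_{i,d}=x_{i,d},\qquad X_{i,j-1}^2X_{i,j+1}=2X_{i,j}^3\quad(1\le j<d).$$

Its successive ratios are

$$X_{i,j-1}/X_{i,j}=2\big(X_{i,0}/(\theta X_{i,d})\big)^{2^{j-1}/(\theta-1)},\tag{22}$$

so the profile has the sizes in (20). Put $e_{i,j}=\log(x_{i,j}/X_{i,j})$ for $1\le j<d$, and $e_{i,0}=e_{i,d}=0$. Let $E=\max_{i,\,j\ge1}|e_{i,j}|/j$. A change of type increases $E$ by at most a constant $K_1$.

While $E\le K_1+1$ and $|w|\le1/50$, all estimates above are uniform and the projections onto $\mathcal X_0$ are inactive. Within a period, each $x_{i,j}$ with $j\ge1$ changes by a factor $1+o(1)$. Between consecutive periods of the same type, $\log X_{i,j}$ changes by $O(a^\nu)$. Summing (21) over a period and dropping the index $i$, we find

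$$e_j^{\rm new}=e_j+\frac{2aB}{x_{j+1}}\big(\exp(2e_{j-1}+e_{j+1}-3e_j)-1+o(1)\big).$$

The exponent is bounded, and $a/x_{j+1}=o(1)$. Thus

$$e_j^{\rm new}=e_j+\eta_j\big(2e_{j-1}+e_{j+1}-3e_j+o(1)\big),\qquad c_5a\le\eta_j\le\tfrac13.$$

Fix $\epsilon\in(0,\frac12)$, and take $\ell_0$ so large that these $o(1)$ terms are at most $\epsilon$ in absolute value. Then $|e_j^{\rm new}|\le(j-\eta_j)E+\eta_j\epsilon$, and consequently

$$(E^{\rm new}-\epsilon)_+\le(1-c_5a/d)(E-\epsilon)_+.\tag{23}$$

*Drift along the optimal set.* By (21) and (22), the change in $w$ over a period is a difference of two positive terms of order $a^\nu$. When $E\le2\epsilon$, the ratio of the first to the second is

$$\Big(\frac{10}7\,\frac{m_1}{m_2}\,\frac{(1-w)^2}{(1+w)^2}\Big)^{(\nu-1)/2}\big(1+O(\epsilon)+o(1)\big).$$

The number $\frac{10}7m_1/m_2$ is $\frac{100}{91}$ in a plus period and $\frac{25}{28}$ in a minus period. For $|w|\le1/50$, the base of the power therefore exceeds $1.01$ in the first case and is below $0.97$ in the second. Choose $\epsilon$ small and then $\ell_0$ large. When $E\le2\epsilon$, a plus period raises $w$, and a minus period lowers it, by at least $c_6a^\nu$.

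Start from $u_0=w=0$, with the $x_{i,j}$, $1\le j<d$, on the plus profile, and with $\tilde\gamma=\min_i\lambda_i$. This point is feasible. Use plus periods until $w\ge1/100$, then minus periods until $w\le-1/100$, and repeat.

After each switch, (23) restores $E\le2\epsilon$ within a stretch on which $\sum a_\ell$ is bounded by a constant. During this stretch, $w$ moves by $o(1)$. The bounds $E\le K_1+1$ and $|w|\le1/50$ therefore persist by induction. Since $\sum_\ell a_\ell^\nu=\infty$, every phase ends. Hence $w$ does not converge. ∎

### B. Failure Under Larger Data Errors

Let $\mathcal X_0=[0,2]\times[-1,1]$, $h_1=\gamma-1$, and $\hat h_{1,1,k}=\gamma-1-\iota_k\varepsilon_ku$, where $\iota_k=\pm1$. Start at the origin. After the feasibility step, $\gamma\le1+O(\varepsilon_k)$, with $\gamma=1+O(\varepsilon_k)$ if the step is nonzero. For large $k$, the projections therefore do not change $\gamma$, and the iterates $(\gamma_k,u_k)$ satisfy

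$$\beta_k=\alpha_k-(\gamma_k-\gamma_{k-1}),\qquad u_k=\Pi_{[-1,1]}(u_{k-1}+\iota_k\varepsilon_k\beta_k).$$

Summation by parts gives $\sum_k\varepsilon_k\beta_k=\infty$. A constant sign $\iota_k$ thus drives $u$ to the corresponding endpoint in finite time. If the sign is reversed at each arrival, $u_k$ does not converge. ∎

## VII. Conclusion

For strictly feasible LMI descriptions, the critical step-size exponent of the algorithm of [1] over problems of dual singularity degree $d$ is $2+1/(2^d-1)$. The condition on nonincreasing data errors is $\sum\alpha_k\varepsilon_k<\infty$. Under the nondegeneracy and connectivity hypotheses of Theorem IV.6, the last iterate has error of the order of the step size. We have not determined whether the majorant in Theorem IV.5(c) is needed when $d\ge2$, or whether failure at the critical order can occur with monotone steps.

## Appendix A: Proof of Lemmas V.1–V.4

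*Proof of Lemma V.1.* The first two claims follow from Jensen's inequality and double stochasticity. For the last, we use the cut argument of [20], one coordinate at a time. At the start of a round, split the sensors into a low and a high group at the largest gap $\Delta$ between consecutive values. Then $\operatorname{dev}^2\le n^3\Delta^2$.

The groups stay at least $\Delta$ apart until an edge first joins them, which happens during the round. At that iteration, some row of $W_k$ puts weight at least $\eta$ on each group. The decrease of $\operatorname{dev}^2$ equals the sum over rows of the weighted variances of the values, and so is at least $\eta^2\Delta^2$. ∎

*Proof of Lemma V.2.* Since $p,v\in\mathcal X_0$, both $\|v-p\|$ and $\|n_1\|$ are at most $\alpha\|\mathbf c\|$. Likewise, $\|z-v\|$ and $\|n_2\|$ are at most $\beta\|g\|$. The identity $z-p=-\alpha\mathbf c-n_1-\beta g-n_2$ gives (4). Expanding squares gives

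$$\begin{aligned}\|v-x\|^2&\le\|p-\alpha\mathbf c-x\|^2-2\langle n_1,v-x\rangle,\\\|z-x\|^2&\le\|v-x\|^2-\beta^2\|g\|^2+2\beta\langle G,\hat h_\omega(x)\rangle-2\langle n_2,z-x\rangle,\end{aligned}\tag{24}$$

where we used $\langle g,v-x\rangle=\beta\|g\|^2-\langle G,\hat h_\omega(x)\rangle$. Replacing $\hat h_\omega$ by $h_\omega$ costs $O(\varepsilon\beta)$, which proves (5). ∎

*Proof of Lemma V.3.* Choose $b_0>0$ with $h_i(0)\preceq-b_0I$ for all $i\in\mathcal I$. Then $\sigma(0)\ge b_0\beta$. For small $\varepsilon$, (5) with $x=0$ gives

$$b_0\zeta\le\|p\|^2-\|z\|^2+C\alpha.$$

Sum over $s$ using Lemma V.1, multiply by $w_k$, and sum by parts. ∎

*Proof of Lemma V.4.* Choose $L$ with $\|\hat h_{i,s,k}-h_i\|\le L\varepsilon_k$ on $\mathcal X_0$, and put $\mathcal X^k=(1-L\varepsilon_k/b_0)\mathcal X$. These sets increase with $k$, lie in $\mathcal X$, and satisfy all local constraints at iteration $k$.

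For $x\in\mathcal X_0$, the point $b_0x/(b_0+\max_i\|h_i(x)_+\|)$ lies in $\mathcal X$. Hence

$$\operatorname{dist}(x,\mathcal X^k)\le C_1\big(\max_i\|\hat h_i(x)_+\|+\varepsilon_k\big).\tag{25}$$

Define the convex function $D_k(x)=(\operatorname{dist}(x,\mathcal X^k)-2C_1\varepsilon_k)_+$, and let $\xi=\alpha+D_k(p)$. Since $\beta\le\|\hat h_\omega(v)_+\|\le C\operatorname{dist}(v,\mathcal X^k)$, relation (6) holds.

By (24),

$$\operatorname{dist}^2(z,\mathcal X^k)\le\operatorname{dist}^2(v,\mathcal X^k)-\|\hat h_\omega(v)_+\|^2/C.$$

Thus $D_k(z)\le D_k(v)$ always. If $D_k(v)>0$, then by (25) some constraint has violation at least $\operatorname{dist}(v,\mathcal X^k)/(2C_1)$. With conditional probability at least $\pi$, we therefore have $D_k(z)\le\vartheta_0D_k(v)$, for a constant $\vartheta_0\in(0,1)$.

Let $M_k=(\sum_s\mathsf ED_k(z_{s,k})^\mu)^{1/\mu}$ and $\vartheta=(1-\pi+\pi\vartheta_0^\mu)^{1/\mu}$. We have $D_k\le D_{k-1}+2C_1(\varepsilon_{k-1}-\varepsilon_k)$. Lemma V.1 and Minkowski's inequality give

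$$\Big(\sum_s\mathsf ED_k(p_{s,k})^\mu\Big)^{1/\mu}\le M_{k-1}+C(\varepsilon_{k-1}-\varepsilon_k),$$

and then $M_k\le\vartheta M_{k-1}+C(\alpha_k+\varepsilon_{k-1}-\varepsilon_k)$. Iterating proves the moment bound. ∎

## Appendix B: Proof of Lemmas V.5–V.7

*Proof of Lemma V.5.* Let $\mathcal A_0$ be the linear part of $h_0$, and let $h_0(z')\prec0$. The KKT conditions of the two projections give $n_j=\mathcal A_0^*Z_j$, where $Z_j\succeq0$ and $h_0(v)Z_1=h_0(z)Z_2=0$. From $\langle n_1,v-z'\rangle=-\langle Z_1,h_0(z')\rangle$ we get $\operatorname{tr}Z_1\le C\zeta$, and likewise for $Z_2$.

Let $Z_3=\beta G$. Embed the three matrices in their blocks, and let $Z$ be their sum. The trace bounds and the formula for $\sigma$ follow, and (4) gives the first part of (7). The second part holds because $\|(I-P)Z\|\le\|(I-P)Z^{1/2}\|\,\|Z^{1/2}\|$. The same argument applies to each $Z_j$, and to any other projector in place of $P$.

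For (8), complementarity gives $\langle Z_1-PZ_1P,H(v)\rangle\ge0$ and $\langle Z_2-PZ_2P,H(z)\rangle\ge0$. If $\beta>0$, then $G$ maximizes $\langle\cdot,\hat h_\omega(v)\rangle$ over positive semidefinite matrices of norm at most one. Thus $\langle G-PGP,\hat h_\omega(v)\rangle\ge0$. Replacing $\hat h_\omega$ by $h_\omega$ costs $O(\varepsilon\zeta)$, and replacing $v$ by $z$ costs $O(\zeta\sqrt{t\zeta})$.

For (9), $\|H(z)Z^{1/2}\|^2=\sum_j\|H(z)Z_j^{1/2}\|^2$. We have $H(v)Z_1^{1/2}=H(z)Z_2^{1/2}=0$ and $\|\hat h_\omega(v)G^{1/2}\|\le C\beta$. The same two replacements bound each term by $C\zeta(\zeta+\varepsilon)^2$, and (6) applies. ∎

*Proof of Lemma V.6.* For fixed $\lambda$, the expression in (10) equals

$$(1-\lambda)\|y_{\mathcal T}\|^2+\lambda\|y\|^2-\kappa\delta\lambda^2\langle e,y\rangle-\delta^2\lambda^3.\tag{26}$$

This gives convexity and the Lipschitz property. Let $\kappa\le1$. The derivative in $\lambda$ is $r^2-2\kappa\delta\lambda\langle e,y\rangle-3\delta^2\lambda^2$, and $|\langle e,y\rangle|\le r$. The maximizer therefore satisfies

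$$\min\{1,r/(3\delta)\}\le\lambda\le\min\{1,r/\delta\}.\tag{27}$$

This gives the upper bound in (11). At $\lambda=\min\{1,r/(3\delta)\}$, the braces in (10) are at least $\frac59\lambda r^2$. Since $r$ is bounded and $\delta\le1$, the lower bound follows.

We now estimate the increments of the three terms of (26) that depend on $y$.

*The full norm.* For $x'\in\mathcal X$,

$$r(x')\le C\|PH(x')P\|\le C\langle Z^*,-H(x')\rangle=C(f(x')-f^*).$$

Apply this to $\Pi_{\mathcal X}p$ and use (6). We get $f(p)-f^*\ge c_1r-C\rho$, so (5) gives (12).

*The component in $\mathcal T$.* The increment of $\|y_{\mathcal T}\|^2$ is at most $2\langle z-p,y_{\mathcal T}\rangle$. Both $\mathbf c$ and $\mathcal A^*(PZP)$ lie in $\mathcal N$, so (7) gives

$$\langle z-p,y_{\mathcal T}\rangle=-\langle Z-PZP,\mathcal Ay\rangle+O(r\sqrt{t\zeta}+\varepsilon\zeta).$$

Since $H(x)P=0$, we have $\langle Z-PZP,\mathcal Ay\rangle=\langle Z-PZP,H(z)\rangle+\sigma(x)$. By (8),

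$$\|y_{\mathcal T}\|^2\le\|(p-x)_{\mathcal T}\|^2-2\sigma(x)+C\sqrt{t\zeta}\,(r+\zeta)+C\varepsilon\zeta.\tag{28}$$

*The linear term.* The matrix $P(\mathcal Ae)P$ is a positive multiple of $PH(z^\circ)P$, and $\operatorname{tr}PZP\ge\zeta-\alpha-t$. By (7) and Young's inequality,

$$\langle e,z-p\rangle\ge c_7\zeta-C(\alpha+t+\varepsilon\zeta).\tag{29}$$

Let $\lambda$ be the maximizer at $z$, and bound $V_\delta(p;x)$ from below by using the same $\lambda$. Relations (12), (28) and (29) give

$$\begin{aligned}V_\delta(z;x)-V_\delta(p;x)\le{}&-2\sigma(x)+C(1-\lambda)\sqrt{t\zeta}\,(r+\zeta)+\lambda\alpha(C\rho-2c_1r)\\&-\kappa\delta\lambda^2(c_7\zeta-C\alpha-Ct)+C\varepsilon\zeta.\end{aligned}$$

Write $\Gamma=\zeta\min\{\rho,\rho^2/\delta\}$. We bound the positive terms using (27).

- For small $\kappa$, we have $C\kappa\delta\lambda^2\alpha\le\frac12c_1\lambda\alpha r$. Also $C\kappa\delta\lambda^2t\le C\delta t$.
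- If $\lambda<1$, then $r\le3\delta\lambda$. Hence $C(1-\lambda)r\sqrt{t\zeta}\le\frac12\kappa c_7\delta\lambda^2\zeta+C\delta t$.
- Since $t\le C\zeta$ and $\zeta\le C\rho$, we have $C\zeta\sqrt{t\zeta}\le\delta t+C\Gamma$.
- The quantity $\lambda\alpha(C\rho-c_1r)$ is positive only if $r\le C\rho/c_1$, so it is at most $C\Gamma$.

Besides $-2\sigma(x)$, the negative terms that remain are $-\frac12c_1\lambda\alpha r-\frac12\kappa c_7\delta\lambda^2\zeta$. Since $\lambda\ge r/C$, their sum is at most $-c_2(\alpha+\delta\zeta)r^2$. Finally, $\Gamma\le2\varepsilon\zeta$ if $\xi\le\varepsilon$, and $\Gamma\le C\min\{\xi^2,\xi^3/\delta\}$ otherwise. This proves (13). ∎

*Proof of Lemma V.7.* Let $t^{(j)}=\operatorname{tr}((I-P_j)Z)$, so that $t^{(1)}\le\dots\le t^{(d)}=t\le C\zeta$. The point $x^\sharp$ is a convex combination of $x_1$ and another optimal point, with positive weight on $x_1$. Hence

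$$t^{(1)}\le C\langle Y_1,Z\rangle\le C\sigma(x_1)\le C\sigma(x^\sharp),$$

which settles the case $d=1$.

For $j\ge2$, write $Y_j=\mathcal Aw_j+\tau'_jY_1$ with $\langle\mathbf c,w_j\rangle=0$. The defining property of $Y_j$, the bound $\|Z-P_{j-1}ZP_{j-1}\|\le C\sqrt{t^{(j-1)}\zeta}$, and (7) give

$$c_8\big(t^{(j)}-t^{(j-1)}\big)-C\sqrt{t^{(j-1)}\zeta}\le\langle Y_j,Z\rangle\le-\langle w_j,z-p\rangle+C(t^{(1)}+\varepsilon\zeta).$$

Since $t^{(1)}\le t^{(j-1)}\le C\sqrt{t^{(j-1)}\zeta}$, it follows that

$$c_8t^{(j)}\le C\sqrt{t^{(j-1)}\zeta}+C\varepsilon\zeta-\langle w_j,z-p\rangle.\tag{30}$$

Put $\Omega_{j,k}=\Omega_k^{1-2^{1-j}}$ and $T_j=\sum_{k\le K}\sum_s\Omega_{j,k}t^{(j)}_{s,k}$. Multiply (30) by $\Omega_{j,k}$ and sum over $s$ and $k\le K$. Because $\sum_sp_{s,k}=\sum_sz_{s,k-1}$, the contribution of the last term is bounded, by summation by parts. Since $\Omega_{j,k}^2=\Omega_{j-1,k}\Omega_k$, the Cauchy–Schwarz inequality and Lemma V.3 give

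$$T_j\le C\Big(T_{j-1}\sum_{k,s}\Omega_k\zeta_{s,k}\Big)^{1/2}+C'\le C'(1+T_{j-1}).$$

As $T_1\le C\Sigma_K$, the lemma follows by induction on $j$. ∎

## References

[1] C. Freundlich, S. Lee, and M. M. Zavlanos, "Distributed active state estimation with user-specified accuracy," arXiv:1706.01576, 2017.

[2] B. T. Polyak, "Random algorithms for solving convex inequalities," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.

[3] A. Nedić, "Random algorithms for convex minimization problems," *Math. Program.*, vol. 129, 2011.

[4] S. Lee and M. M. Zavlanos, "Approximate projection methods for decentralized optimization with functional constraints," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] P. Xie, K. You, R. Tempo, S. Song, and C. Wu, "Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs," arXiv:1612.09029.

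[6] P. Wang and W. Ren, "Distributed subgradient-based multi-agent optimization with more general step sizes," arXiv:1602.00048.

[7] L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures," arXiv:2511.06868.

[8] E. Chzhen and S. Schechtman, "On convergence rates of subgradient descent on semialgebraic functions," arXiv:2604.17060.

[9] A. Kannan, A. Nedić, and U. V. Shanbhag, "Distributed stochastic optimization under imperfect information," arXiv:1509.03925.

[10] N. S. Aybat, H. Ahmadi, and U. V. Shanbhag, "On the analysis of inexact augmented Lagrangian schemes for misspecified conic convex programs," arXiv:1608.01879.

[11] M. Wang, Y. Chen, J. Liu, and Y. Gu, "Random multi-constraint projection: Stochastic gradient methods for convex optimization with many constraints," arXiv:1511.03760.

[12] A. Nedić and I. Necoara, "Random minibatch projection algorithms for convex problems with functional constraints," arXiv:1903.02117.

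[13] I. Necoara and N. K. Singh, "Stochastic subgradient projection methods for composite optimization with functional constraints," arXiv:2204.08204.

[14] A. Chakraborty and A. Nedić, "Randomized feasibility methods for constrained optimization with adaptive step sizes," arXiv:2601.20076.

[15] C. Lemaréchal, F. Oustry, and C. Sagastizábal, "The $\mathcal U$-Lagrangian of a convex function," *Trans. Amer. Math. Soc.*, vol. 352, 2000.

[16] D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832.

[17] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.*, vol. 83, 1981.

[18] D. Drusvyatskiy and H. Wolkowicz, "The many faces of degeneracy in conic optimization," arXiv:1706.03705.

[19] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.

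[20] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017, ch. 5.
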